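# On the breakpoints of a family of semidefinite bounds for unconstrained 0-1 quadratic problems: superexponential worst case, polynomial smoothed complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite bounds of Malick and Roupin depend on a tightness parameter $\alpha>0$. As $\alpha$ varies, the optimal $N\times N$ matrix traces a path, and we ask how often its rank changes. For unconstrained 0-1 quadratic problems, the function handed to the quasi-Newton solver fails to be twice differentiable at its maximizer at each such breakpoint. We prove that the largest possible number of breakpoints is $N^{\Theta(N)}$, which exceeds the number of binary solutions. The lower bound uses integer data of polynomial bit size. The same worst-case order holds for weighted graph bisection and heaviest subgraph problems with $k=n/2$. In contrast, if the matrix $\bar Q$ of an unconstrained problem is perturbed by independent Gaussians of standard deviation $\sigma$, the expected number of breakpoints on the whole path is $O(N^3\|\bar Q\|/\sigma+N^4)$.

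**Keywords** 0-1 quadratic programming, semidefinite programming, spherical constraint, regularization path, nearest correlation matrix, smoothed analysis

## 1 Introduction, motivations

### 1.1 A tightness parameter and the path it traces

An unconstrained 0-1 quadratic problem in $n$ variables can be written as the minimization of $x^\top Qx$ over $x\in\{-1,1\}^N$, with $N=n+1$. Every symmetric $Q$ arises in this way, up to its diagonal. By dualizing the spherical constraint of [Mal07], Malick and Roupin [MR13] obtain the lower bounds

$$\Theta(\mu,\alpha)=-e^\top\mu-\frac1{2\alpha}\big\|(Q+\operatorname{Diag}\mu)_-\big\|^2-\frac\alpha2N^2,\qquad \mu\in\mathbb R^N,\ \alpha>0. \tag{1}$$

They maximize over $\mu$ by a quasi-Newton method, and use $\alpha$ to trade tightness for computing time. Later solvers decrease $\alpha$ during the run [KMR14].

The function (1) is built from the negative eigenvalues of $Q+\operatorname{Diag}\mu$. At the maximizer, their number is the rank of the optimal primal matrix $X_\alpha$. This rank is $N$ for large $\alpha$, while the usual semidefinite programming (SDP) relaxation, reached as $\alpha\to0$, has a solution of low rank. One might expect the eigenvalues to cross zero once each on the way. The lack of second derivatives noted in [MR13, Sec. 4.3] would then generically affect the maximizer for fewer than $N$ values of $\alpha$.

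We call $\alpha>0$ a *breakpoint* if the rank of $X_\alpha$ is not constant in any neighborhood of $\alpha$, and we ask how many breakpoints there can be.

### 1.2 Counting the breakpoints

For polyhedral problems, questions of this kind are well understood. Paths with exponentially many pieces exist for parametric linear programming [Mur80], support vector machines [GJM12] and the lasso [MY12]. Supports need not vary monotonically in quadratically regularized linear programs [GNR25]. On the other hand, if a ray is projected onto an affine section of $\mathbb R^N_+$, each support occupies an interval, so there are at most $2^N$ pieces. Polynomial bounds after random perturbation are known for the shadow-vertex path [ST04] and the lasso [LS18].

Less is known for the semidefinite cone. Parametric linear SDP has finitely many transition points [HMTT22], the central path with $m$ constraints has degree $2^{O(m+N^2)}$ [BM22], and regularization paths can be approximated with few pieces [GJL12]. Solution ranks of the unregularized max-cut relaxation are studied in [BN26]. We know of no earlier superexponential lower bound, nor polynomial smoothed bound, for the rank changes along a semidefinite regularization path.

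This paper proves the following.

- An unconstrained problem has at most $(CN)^{3N}$ breakpoints. A similar bound holds with additional equality constraints (Theorem 1).
- For large $N$, some unconstrained problems have at least $(cN/\log N)^{N/2}$ breakpoints, and the optimized bound is nonanalytic at that many values of $\alpha$ (Theorem 2). The order $N^{\Omega(N)}$ carries over to the two other test problems of [MR13], with weighted graphs and $k=n/2$ (Corollary 1).
- After Gaussian perturbation of an unconstrained problem, the expected number of breakpoints is polynomial (Theorem 3).

Here and below, $c$ and $C$ denote positive absolute constants.

Section 2 describes what happens at a breakpoint. Section 3 treats the worst case, and Section 4 treats perturbed problems.

## 2 The path of bounds and its breakpoints

### 2.1 Notation, optimality conditions

The space $\mathscr S_N$ of symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|$. We write $M=M_++M_-$ for the decomposition into positive and negative semidefinite parts, and $e$ for the vector of ones. Let

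$$\mathscr E=\{X\succeq0:\operatorname{diag}X=e\},\qquad \mathscr H=\{Q\in\mathscr S_N:\operatorname{diag}Q=0\},$$

and let $\operatorname{off}$ be the orthogonal projection onto $\mathscr H$. Every $X\in\mathscr E$ satisfies $\|X\|\le N$. Since the identity is a Slater point, duality gives (see [MR13, Sec. 4.2])

$$T(\alpha):=\max_\mu\Theta(\mu,\alpha)=\min_{X\in\mathscr E}\ \langle Q,X\rangle+\frac\alpha2\big(\|X\|^2-N^2\big). \tag{2}$$

The minimizer $X_\alpha$ is the projection of $-Q/\alpha$ onto $\mathscr E$. It is a continuous semialgebraic function of $(Q,\alpha)$, and does not depend on the diagonal of $Q$.

A matrix $X\in\mathscr E$ equals $X_\alpha$ if and only if, for some $\mu$,

$$S:=Q+\operatorname{Diag}\mu+\alpha X\succeq0,\qquad SX=0. \tag{3}$$

These vectors $\mu$ are the maximizers in (2). The equation $SX=0$ alone forces

$$\mu_i=-(QX+\alpha X^2)_{ii}. \tag{4}$$

So the maximizer $\mu_\alpha$ is unique and continuous. With $M_\alpha:=Q+\operatorname{Diag}\mu_\alpha$, condition (3) says that

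$$S=(M_\alpha)_+,\qquad \alpha X_\alpha=-(M_\alpha)_-. \tag{5}$$

If $Q\in\mathscr H$ and $\alpha\ge\|Q\|$, then $X_\alpha=I-Q/\alpha\succ0$. All breakpoints therefore lie in $(0,\|Q\|)$.

### 2.2 What happens at a breakpoint?

**Proposition 1 (Breakpoints and smoothness)**

*(i) The function $\Theta(\cdot,\alpha)$ is twice differentiable at $\mu_\alpha$ if and only if $M_\alpha$ is nonsingular. At every breakpoint, $M_\alpha$ is singular.*

*(ii) Near any value that is not a breakpoint, $X_\alpha$ and $T(\alpha)$ are real analytic in $\alpha$.*

*Proof* The map $M\mapsto M_-$ is analytic near a nonsingular matrix. If $M_\alpha$ has eigenvalues $\lambda_i$, then $\Theta(\mu_\alpha+se,\alpha)$ is an affine function of $s$ minus $\frac1{2\alpha}\sum_i\min(\lambda_i+s,0)^2$. This is not twice differentiable at $0$ when some $\lambda_i$ vanishes. Finally, if $M_\alpha$ is nonsingular, its inertia is locally constant, and so is the rank by (5). This proves (i).

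For (ii), the matrices of rank $r$ in $\mathscr E$ form an analytic manifold. Indeed, $\operatorname{diag}$ is a submersion on the positive semidefinite matrices of rank $r$ at each $X\in\mathscr E$: for diagonal $D$, the tangent vector $DX+XD$ has diagonal $2\operatorname{diag}D$.

Along a smooth curve $X(s)$ in this manifold with $X(0)=X_\alpha$, the function $\langle Q+\alpha X_\alpha,X(s)\rangle$ is minimal at $s=0$. The second derivative of the objective of (2) is therefore at least $\alpha\|X'(0)\|^2$. So $X_\alpha$ is a nondegenerate critical point on the manifold. If the rank is locally constant, continuity and the analytic implicit function theorem give (ii). □

## 3 How many breakpoints can there be?

### 3.1 An upper bound

The primal matrix has of order $N^2$ entries, but the path can be described with far fewer variables. The same economy underlies the complexity bounds of [PK97]. We use the following consequence of [BPR05]: a set defined by one sign condition on $s$ polynomials of degree at most $d$ in $v$ variables has at most $5^s(2d)^v$ connected components.

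**Theorem 1 (Upper bound)** *Replace $\mathscr E$ in the minimization (2) by a nonempty set*

$$\mathscr C=\{X\succeq0:\langle B_i,X\rangle=b_i,\ i=1,\dots,m\}\subset\mathscr E.$$

*For every $Q$, the path of minimizers has at most $(CN)^{m+2N}$ breakpoints. In particular, an unconstrained problem has at most $(CN)^{3N}$.*

*Proof* Let the columns of $V$ be an orthonormal basis of the range of an element of maximal rank in $\mathscr C$. The substitution $X=VYV^\top$ preserves ranks and norms, and gives a problem of order at most $N$ with a positive definite feasible point. We may thus assume that $\mathscr C$ has such a point. Then $X_\alpha=-M_-/\alpha$, where $M=Q+\sum_i\mu_iB_i$ and $\mu$ is any vector making this matrix feasible. Such a vector exists.

Fix $r$. Take as unknowns $\alpha$, $\mu$, real numbers $\lambda_1,\dots,\lambda_N$, and the coefficients of a polynomial $p$ of degree less than $N$. Impose $\alpha>0$ and

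$$\begin{aligned}
&\operatorname{trace}M^j=\textstyle\sum_i\lambda_i^j &&(1\le j\le N),\\
&\lambda_i<0,\quad p(\lambda_i)=\lambda_i &&(i\le r),\\
&\lambda_i\ge0,\quad p(\lambda_i)=0 &&(i>r),\\
&\langle B_i,p(M)\rangle=-\alpha b_i &&(1\le i\le m).
\end{aligned}$$

The first line says that the $\lambda_i$ are the eigenvalues of $M$. The next two say that $p(M)=M_-$ and that this matrix has rank $r$. Since an interpolating $p$ always exists, the solution set projects exactly onto $\{\alpha:\operatorname{rank}X_\alpha=r\}$.

The solution set is a union of at most $2^N$ sign conditions on $m+3N+1$ polynomials of degree at most $N$ in $m+2N+1$ variables. Its projection therefore has at most $2^N5^{m+3N+1}(2N)^{m+2N+1}$ components. Every breakpoint is an endpoint of such a component for some $r\le N$, and the bound follows. □

### 3.2 A folding map

The idea of the lower bound is as follows. Write $X$ as the Gram matrix of unit vectors. The spherical term $\|X\|^2$ exposes each vector to a quadratic form generated by the others. The half-difference of two nearby vectors then approximately solves a trust-region problem. As in [MS83], its solution is a rational function of a multiplier, and we can arrange for it to oscillate about $K$ times, using $O(K)$ auxiliary vectors. These auxiliary vectors can be shared by all pairs. Each additional pair will thus multiply the number of oscillations by $K-1$.

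Fix $K\ge3$ and an even $L\ge2$, and put $N=2K+2L$. We call a quantity *moderate* if it is bounded by $2^{\operatorname{poly}(N)}$ for a universal polynomial. The parameter $t\in[1,2]$ will stand for $1/\alpha$.

Let $A_0$ be $1/8$ times the adjacency matrix of the path $1,2,\dots,K$, and set

$$Y_t=I+tA_0,\qquad \Gamma_0=\operatorname{Diag}(L+1,1,\dots,1).$$

Then $\frac12I\preceq Y_t\preceq\frac32I$, and for $d\ge-1/4$,

$$H:=dY_t+Y_t\Gamma_0Y_t\succeq\tfrac18I. \tag{6}$$

For a vector $h\in\mathbb R^K$, we can therefore define

$$\xi(d,t)=t(dI+\Gamma_0Y_t)^{-1}h,\qquad \rho(d,t)=\xi^\top Y_t\xi,\qquad \psi(d,t)=e_1^\top Y_t\xi.$$

If $h\neq0$, then $\rho>0$ and $\partial_d\rho=-2\xi^\top Y_tH^{-1}Y_t\xi<0$.

**Lemma 1 (Oscillation)** *There are rational $h\ne0$, $\beta>0$ and $\tau\in(0,1]$, of bit size polynomial in $N$, such that for all $t\in[1,1+\tau]$,*

$$(-1)^j\psi(j,t)\ge\tfrac12\quad(j=1,\dots,K),\qquad \rho(-\tfrac14,t)\le\beta.$$

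*Moreover, $\|\xi(d,t)\|$ and its inverse are moderate for $-1/4\le d\le K$.*

*Proof* Put $\Lambda=\Gamma_0Y_1$. We first show that the linear map $h\mapsto(\psi(j,1))_{j=1}^K$ is injective. The function $\psi(d,1)\det(dI+\Lambda)$ is a polynomial in $d$ of degree less than $K$. If it vanishes at $1,\dots,K$, it vanishes identically.

Expanding at $d=\infty$ and using $e_1^\top Y_1=e_1^\top\Lambda/(L+1)$, we then get $e_1^\top\Lambda^l(\Lambda h)=0$ for all $l\ge0$. The matrix $\Lambda$ is invertible and tridiagonal, with nonzero entries next to the diagonal. The rows $e_1^\top\Lambda^l$ thus span $\mathbb R^K$, and $h=0$.

Now define $h$ by the rational linear system $\psi(j,1)=(-1)^j$. Its solution has polynomial bit size. For $-1/4\le d\le K$, the matrix $dI+\Gamma_0Y_t$ has operator norm at most $N$, and its inverse has operator norm at most $12$ by (6). Hence

$$\|h\|/N\le\|\xi\|\le24\|h\|,\qquad |\partial_t\psi|\le CN\|h\|.$$

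This gives $\beta$, $\tau$ and the last assertion. □

Consider the recursion

$$\psi_0(t)=\frac{t-1}\tau,\qquad \rho(d_i(t),t)=2\beta\,\psi_{i-1}(t),\qquad \psi_i(t)=\psi(d_i(t),t). \tag{7}$$

**Lemma 2 (Folding)** *There are $(K-1)^{L-1}$ closed intervals $J\subset[1,1+\tau]$ with disjoint interiors, on each of which (7) has continuous solutions*

$$d_1,\dots,d_{L-1}:J\to[1,K],\qquad d_L:J\to[-\tfrac14,1],$$

*where $d_L$ equals $1$ at one endpoint of $J$ and $-1/4$ at the other.*

*Proof* Say that an interval has *level $i$* if (7) has continuous solutions $d_1,\dots,d_i$ on it with values in $[1,K]$, and $\psi_i$ takes there a value $\le0$ and a value $\ge1/2$. The interval $[1,1+\tau]$ has level $0$.

Take an interval of level $i$ and numbers $-1/4\le p<q\le K$. By Lemma 1, the continuous function

$$t\mapsto\frac{2\beta\psi_i(t)-\rho(q,t)}{\rho(p,t)-\rho(q,t)}$$

takes a value $\le0$ and a value $\ge1$. So some subinterval has its endpoints mapped to $0$ and $1$, and its interior mapped into $(0,1)$. Since $\rho$ is strictly decreasing in $d$, (7) defines a unique continuous $d_{i+1}$ on this subinterval. It takes the values $p$ and $q$ at the endpoints and lies strictly between them inside.

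The choices $[p,q]=[j,j+1]$, for $j=1,\dots,K-1$, give $K-1$ subintervals with disjoint interiors. Each has level $i+1$ by Lemma 1. Repeat this step up to level $L-1$, and finish with $[p,q]=[-1/4,1]$. □

### 3.3 Problems with superexponentially many breakpoints

We now build a quadratic form whose optimality conditions reproduce (7). For $v\in\mathbb R^K$, let $v^{[i]}\in\mathbb R^{2K}$ be $(v,0)$ if $i$ is even and $(0,v)$ if $i$ is odd. Set

$$A=A_0\oplus A_0,\quad \Gamma=\Gamma_0\oplus\Gamma_0,\quad h_i=h^{[i]},\quad a_i=e_1^{[i-1]},\quad \xi_0=\tau^{-1}(8e_2-e_1)^{[0]}.$$

Since $L$ is even, we have

$$I+2\sum_{i=1}^La_ia_i^\top=\Gamma,\qquad a_1^\top(I+tA)\xi_0=\psi_0(t). \tag{8}$$

Write $x\in\mathbb R^N$ as $(y,x_1^+,x_1^-,\dots,x_L^+,x_L^-)$ with $y\in\mathbb R^{2K}$. Introduce the coordinates $\ell_i=(x_i^++x_i^-)/2$ and $w_i=(x_i^+-x_i^-)/2$, and put $w_0=\xi_0^\top y$. For $\delta>0$, define $Q$ by

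$$x^\top Qx=-y^\top\Gamma A\Gamma y-4\sum_{i=1}^L\delta^i(h_i^\top y)w_i+2\sum_{i=1}^L\delta^{-2i-1}\big(\ell_i-a_i^\top y+\beta\delta^{i+1}w_{i-1}\big)^2. \tag{9}$$

**Theorem 2 (Lower bound)** *For a suitable rational $\delta$ of polynomial bit size, the function $T$ of problem (9) fails to be analytic at $(K-1)^{L-1}$ or more points, all of which are breakpoints. Consequently, for every large $N$, some integer matrix $Q\in\mathscr H$ of polynomial bit size has at least $(cN/\log N)^{N/2}$ such points.*

*Proof* Fix an interval $J$ of Lemma 2. We construct an analytic curve of feasible matrices on $J$ that is optimal near one endpoint and not optimal at the other.

*Step 1: a candidate of rank $2K$.* Let $\omega$ collect the following unknowns: the entries above the diagonal of a matrix $Y\in\mathscr S_{2K}$ with unit diagonal, vectors $\xi_i,z_i\in\mathbb R^{2K}$, and scalars $g_i,d_i$, for $i=1,\dots,L$. Put $z_{L+1}=0$ and

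$$\eta_i=\beta\xi_{i-1}-\delta z_i,\qquad u_i=a_i-\delta^{2i}\eta_i.$$

Let $U$ be the $N\times2K$ matrix whose top block is the identity and whose row at $x_i^\pm$ is $(u_i\pm\delta^i\xi_i)^\top$. Let $D$ be diagonal, with entry $d_i\pm\delta^ig_i$ at $x_i^\pm$. Define

$$X=UYU^\top,\qquad S=tQ+D+X.$$

The first $2K$ entries of $D$ affect only the diagonal of $U^\top SU$, and we choose them so that this diagonal vanishes. The matrix $S$ has the form required in (3) for $\alpha=1/t$, multiplied by $t$.

Consider the square system, with $i=1,\dots,L$,

$$\operatorname{off}(U^\top SU)=0, \tag{10a}$$

$$(d_iI+U^\top UY)\xi_i+g_iu_i-th_i+t\beta\delta^2z_{i+1}=0, \tag{10b}$$

$$u_i^\top Y\xi_i=0,\qquad \xi_i^\top Y\xi_i-(a_i+u_i)^\top Y\eta_i=0, \tag{10c}$$

$$tz_i+(d_iI+U^\top UY)u_i+\delta^{2i}g_i\xi_i=0. \tag{10d}$$

We claim that it implies $\operatorname{diag}X=e$ and $SU=0$. The first assertion follows from (10c), because $1-u_i^\top Yu_i=\delta^{2i}(a_i+u_i)^\top Y\eta_i$.

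For the second, note that

$$U^\top x=y+2\sum_i(\ell_iu_i+\delta^iw_i\xi_i),$$

and that pair $i$ contributes $2d_i(\ell_i^2+w_i^2)+4\delta^ig_i\ell_iw_i$ to $x^\top Dx$. At $x=Uy$ we have $\ell_i=u_i^\top y$ and $w_i=\delta^i\xi_i^\top y$, and the $i$th bracket in (9) equals $\delta^{2i+1}z_i^\top y$.

At this point, the derivative of $x^\top Sx$ with respect to $w_i$ is $4\delta^i$ times the inner product of $y$ with the left side of (10b). The derivative with respect to $\ell_i$ is $4$ times the inner product of $y$ with the left side of (10d). So the last $2L$ rows of $SU$ vanish. Its first $2K$ rows then equal $U^\top SU$, which is zero. This proves the claim.

*Step 2: the system at $\delta=0$.* We have

$$U^\top QU=-\Gamma A\Gamma-2\sum_i\delta^{2i}(h_i\xi_i^\top+\xi_ih_i^\top)+2\sum_i\delta^{2i+1}z_iz_i^\top.$$

No negative power of $\delta$ remains, so (10) is a polynomial system $F(\omega,t,\delta)=0$. By (8), at $\delta=0$ it reads

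$$\begin{gathered}
\operatorname{off}\big(\Gamma(Y-tA)\Gamma\big)=0,\\
(d_iI+\Gamma Y)\xi_i+g_ia_i=th_i,\qquad a_i^\top Y\xi_i=0,\qquad \xi_i^\top Y\xi_i=2\beta\,a_i^\top Y\xi_{i-1},\\
tz_i+(d_iI+\Gamma Y)a_i=0.
\end{gathered}$$

Lemma 2 provides a continuous solution $\omega_0(t)$ on $J$:

$$Y=I+tA,\qquad d_i=d_i(t),\qquad \xi_i=\xi(d_i(t),t)^{[i]},\qquad g_i=0,$$

with $z_i$ given by the last equation. Indeed, $a_i$ lies in the same block as $\xi_{i-1}$ and in the other block from $\xi_i$, so the quadratic equations are exactly (7).

Order the unknowns as $Y$, $(\xi_1,g_1,d_1)$, …, $(\xi_L,g_L,d_L)$, $z$. The Jacobian $\mathcal J_t=\partial_\omega F(\omega_0(t),t,0)$ is then block triangular. Its first diagonal block is a diagonal matrix with entries at least $1$, and its last is $tI$. After multiplying the first group of rows by $Y$ and the last row by $1/2$, the block of pair $i$ is

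$$\begin{bmatrix}d_iY+Y\Gamma Y&Ya_i&Y\xi_i\\ a_i^\top Y&0&0\\ \xi_i^\top Y&0&0\end{bmatrix}.$$

Its upper left corner is at least $I/8$ by (6). The vectors $Ya_i$ and $Y\xi_i$ have disjoint supports, and their norms and inverse norms are moderate. Hence each diagonal block has a moderate inverse. There are only $L+2$ such blocks, and all entries of $\mathcal J_t$ are moderate, so $\mathcal J_t^{-1}$ is moderate too.

*Step 3: the system at small $\delta>0$.* The map $F$ has bounded degree in $\omega$, degree $O(L)$ in $\delta$, and moderate coefficients. There is thus a moderate integer $B\ge1$, independent of $J$ and $t$, that bounds $\|\omega_0(t)\|$ and $\|\mathcal J_t^{-1}\|$ and satisfies

$$\|F(\omega_0(t),t,\delta)\|\le B\delta,\qquad \|\partial_\omega F(\omega,t,\delta)-\mathcal J_t\|\le B\big(\|\omega-\omega_0(t)\|+\delta\big)$$

whenever $\|\omega-\omega_0(t)\|\le1$ and $0\le\delta\le1$.

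Take $\varepsilon=1/(8B^2)$ and $\delta=1/(16B^4)$. On the closed ball of radius $\varepsilon$ around $\omega_0(t)$, the map $\omega\mapsto\omega-\mathcal J_t^{-1}F(\omega,t,\delta)$ is $\frac14$-Lipschitz, and it moves the center by at most $\varepsilon/2$. So $F(\cdot,t,\delta)$ has a unique zero $\omega(t)$ in the ball. This zero is interior and has an invertible Jacobian. By uniqueness and the analytic implicit function theorem, $\omega(t)$ is analytic on $J$.

Since $\varepsilon\le1/8$, we still have $0\prec Y\preceq2I$. We have obtained an analytic curve $X(t)\in\mathscr E$ with $S(t)X(t)=0$.

*Step 4: where the candidate is optimal.* Because $SU=0$ and the top block of $U$ is the identity, $S$ is positive semidefinite if and only if its restriction to $\{y=0\}$ is. On this subspace, $Q$ and $X$ are positive semidefinite.

Near the endpoint of $J$ at which the function $d_L$ of Lemma 2 equals $1$, the perturbed solution has $d_i\ge1/2$ and $|g_i|\le1/8$ for all $i$. Thus $D$ is also positive semidefinite on the subspace. By (3), $X(t)=X_{1/t}$ there.

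At the other endpoint, the perturbed solution has $d_L\le-1/8$. Take $w_L=1$ and all other coordinates zero. Since $\|\xi_L\|\le2B$, we get

$$x^\top Sx=2d_L+4\delta^{2L}\xi_L^\top Y\xi_L\le-\tfrac14+32B^2\delta^2<0.$$

By (4), no other multiplier can satisfy (3) with $X(t)$. So $X(t)$ is not optimal at this endpoint.

The objective of (2), evaluated at $X(t)$ and $\alpha=1/t$, is analytic in $t$. It equals $T(1/t)$ near one endpoint of $J$ and exceeds it at the other. By the identity theorem and continuity, $T(1/t)$ is not analytic throughout the interior of $J$. Each of the $(K-1)^{L-1}$ intervals therefore yields a different point of nonanalyticity, which is a breakpoint by Proposition 1(ii).

*Step 5: choice of $K$ and $L$.* Given a large $N$, take $K=\lceil N/\log N\rceil$ and the largest even $L$ with $2K+2L\le N$. Pad $Q$ with zero rows and columns, which replaces $X_\alpha$ by $X_\alpha\oplus I$. Since $L-1\ge N/2-K-3$, we have

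$$(K-1)^{L-1}\ge(K-1)^{N/2}\exp(-N)N^{-4}\ge(cN/\log N)^{N/2}.$$

Finally, delete the diagonal of $Q$ and clear denominators. This only rescales the breakpoints, and the bit size remains polynomial. □

### 3.4 Graph bisection and heaviest subgraph problems

The two other test problems of [MR13] have a cardinality constraint, reinforced by product constraints. For $n$ vertices and $k=n/2$, their lifted feasible set consists of the matrices $X\succeq0$, indexed by $0,\dots,n$, with unit diagonal and $\sum_{j\ge1}X_{ij}=0$ for $i=0,\dots,n$.

**Corollary 1 (The two other test problems)** *For weighted graph bisection and heaviest $k$-subgraph problems, with $n$ even and $k=n/2$, the largest number of breakpoints is $n^{\Theta(n)}$.*

*Proof* The upper bound is Theorem 1 with $m=2(n+1)$. For the lower bound, take $Q\in\mathscr H$ of order $N=n/2$ from Theorem 2 and an integer $\kappa\ge3N\|Q\|$. Set

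$$P=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad P'=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad W=P\otimes Q+\kappa P'\otimes I.$$

For $\alpha\le2\|Q\|$, (4) gives $\|\mu_\alpha\|_\infty\le\kappa$. The matrix $\hat X=P\otimes X_\alpha$ satisfies (3) for $W$ with multiplier $(2\mu_\alpha,2\mu_\alpha)$, because the corresponding slack is

$$P\otimes(M_\alpha)_++P'\otimes(\kappa I+\operatorname{Diag}\mu_\alpha).$$

Also $\hat Xe=0$. Hence $1\oplus\hat X$ solves the lifted constrained problem with objective $0\oplus W$, and all breakpoints of $Q$ persist.

The matrix $W$ has constant diagonal and constant row sums. Deleting its diagonal, or adding a constant to all its off-diagonal entries, changes the objective on the feasible set by a constant. The edge weights can thus be given either common sign. For heaviest subgraph problems, the linear term produced by the change to $\pm1$ variables is a multiple of $\sum_{j\ge1}X_{0j}=0$. Both problems therefore realize this objective, up to a constant and a positive factor. □

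## 4 How many breakpoints remain after a perturbation?

We return to unconstrained problems and let

$$Q=\bar Q+\sigma G,$$

where $\bar Q\in\mathscr H$ is arbitrary, $\sigma>0$, $N\ge2$, and $G\in\mathscr H$ has independent standard Gaussian entries above the diagonal. Let $\mathscr G$ be the event $\|G\|\le2N$. Since $\mathbb E\exp(\|G\|^2/8)=2^{N(N-1)/4}$, Markov's inequality gives

$$\mathbb P(\mathscr G^c)\le\exp(-N^2/4). \tag{11}$$

Following the general scheme of [ST04], we discretize the path and bound the probability of a near-degeneracy at each grid point.

### 4.1 How fast do the multipliers move?

The next estimate needs no nondegeneracy assumption. Its factor $\alpha^{-1/2}$ is integrable at zero, which will let us treat the whole path.

**Lemma 3 (Speed of the multipliers)** *If $\|Q\|\le R$, $0<\alpha\le R$ and $\alpha'>0$, then*

$$\|\mu_{\alpha'}-\mu_\alpha\|\le2N^{3/2}\sqrt{R/\alpha}\;|\alpha'-\alpha|.$$

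*Proof* Let $(X,S)$ and $(X',S')$ be the two pairs given by (3). Put $\Delta=\alpha'-\alpha$, $E=X'-X$ and $Z=\alpha E+\Delta X'$. Then

$$S'-S=\operatorname{Diag}(\mu_{\alpha'}-\mu_\alpha)+Z. \tag{12}$$

Take the inner product with $E$, whose diagonal is zero. This gives $-\langle Z,E\rangle=\langle S,X'\rangle+\langle S',X\rangle$, a sum of two nonnegative terms. Consequently,

$$\langle S,X'\rangle\le N|\Delta|\|E\|-\alpha\|E\|^2\le\frac{N^2\Delta^2}{4\alpha},\qquad \|Z\|^2\le\Delta\langle Z,X'\rangle\le N|\Delta|\|Z\|.$$

Multiply (12) on the right by $V=(X')^{1/2}$. This matrix has rows of unit length and operator norm at most $\sqrt N$, and $S'V=0$. Hence

$$\|\mu_{\alpha'}-\mu_\alpha\|\le\|SV\|+\|ZV\|\le\sqrt{\lambda_{\max}(S)\langle S,X'\rangle}+N^{3/2}|\Delta|.$$

By (4), each entry of $\mu_\alpha$ is at most $\sqrt NR$. So $\lambda_{\max}(S)\le2\sqrt NR$ by (5), and the estimate follows. □

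### 4.2 Small eigenvalues

Fix $\alpha$, and regard $X=X_\alpha$ and $M=M_\alpha$ as functions of $Q\in\mathscr H$. Let $\gamma(Q,\alpha)$ be the smallest nonnegative eigenvalue of $M$, or $+\infty$ if there is none. Let $\Pi$ be the orthogonal projector onto $\ker X$. For $s\ge0$, define

$$\Psi_s(Q)=Q+s\operatorname{off}\Pi.$$

Condition (3) holds for $\Psi_s(Q)$ with the same $X$ and with slack $S+s\Pi$. Thus $\Psi_s$ leaves $X$ unchanged, replaces $M$ by $M+s\Pi$, and increases $\gamma$ by $s$. It is injective, since its value determines $X$ and hence $\Pi$.

We use this shift to prove an estimate in the spirit of Wegner's bound on the density of eigenvalues [Weg81].

**Lemma 4 (Small nonnegative eigenvalues are rare)** *For all $\alpha,\varepsilon>0$,*

$$\mathbb P\big(\{\gamma(Q,\alpha)\le\varepsilon\}\cap\mathscr G\big)\le3N^{3/2}\varepsilon/\sigma.$$

*Proof* By semialgebraicity [BCR98], there is an open set $\Omega\subset\mathscr H$ of full measure on which $X$ is $C^1$ and has locally constant rank. We first show that $\Psi_s$ does not decrease volume on $\Omega$.

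The value (2) is concave in $Q\in\mathscr H$, with gradient $X-I$. The differential of $X$ is therefore $-\mathcal B$, for a self-adjoint positive semidefinite operator $\mathcal B$ on $\mathscr H$. At constant rank, we have

$$d\Pi=-(\Pi\,dX\,X^\dagger+X^\dagger\,dX\,\Pi),$$

where $X^\dagger$ is the pseudoinverse. The operator $\mathcal A(Z)=\operatorname{off}(\Pi ZX^\dagger+X^\dagger Z\Pi)$ is self-adjoint on $\mathscr H$, and

$$\langle Z,\mathcal A(Z)\rangle=2\|\Pi Z(X^\dagger)^{1/2}\|^2\ge0.$$

The differential of $\Psi_s$ is $I+s\mathcal A\mathcal B$. A product of two positive semidefinite operators has nonnegative eigenvalues, so its determinant is at least $1$.

The density of $Q$ is proportional to $\exp(-\|Q-\bar Q\|^2/(4\sigma^2))$. For $s\le s_0:=\sigma N^{-3/2}$, the map $\Psi_s$ moves each point by at most $\sigma/N$. On $\mathscr G$, it therefore increases $\|Q-\bar Q\|^2$ by at most $17\sigma^2/4$. The density at the image is at least $\exp(-17/16)>1/3$ times the density at the point.

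Let $\mathscr U=\Omega\cap\mathscr G\cap\{\gamma<\varepsilon\}$. By change of variables, each set $\Psi_{j\varepsilon}(\mathscr U)$, for an integer $0\le j\le s_0/\varepsilon$, has probability at least $\mathbb P(\mathscr U)/3$. These sets are disjoint, because $\gamma\in[j\varepsilon,(j+1)\varepsilon)$ on the $j$th one. There are at least $s_0/\varepsilon$ of them, so $\mathbb P(\mathscr U)\le3\varepsilon/s_0$. Letting the threshold decrease to $\varepsilon$ from above gives the statement. □

Lemma 4 controls eigenvalues on one side of zero only. The next lemma shows that this suffices.

**Lemma 5 (Generic breakpoints)** *For almost every $Q\in\mathscr H$, the following holds. If $M_\alpha$ is singular and $X_\alpha$ has rank $r$, then the rank is $r$ immediately on one side of $\alpha$ and $r+1$ immediately on the other.*

*Proof* Take a cylindrical algebraic decomposition [BCR98] of $\mathscr H\times(0,\infty)$ such that the inertia of $M_\alpha$ is constant on each cell. Almost every $Q$ lies in an open cell of the base. Above such a cell, the decomposition consists of graphs of continuous functions and of the open bands between them.

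Suppose that $M_\alpha$ is singular for such a $Q$. As $s\downarrow0$, the points $(\Psi_s(Q),\alpha)$ tend to $(Q,\alpha)$. At these points, $M$ is nonsingular and the rank is $r$.

Next take a unit vector $v\in\ker M_\alpha$, so that $Sv=Xv=0$. Set

$$D_s=\operatorname{Diag}\big((1+sv_i^2)^{-1/2}\big),\qquad X'=D_s(X+svv^\top)D_s,\qquad S'=D_s^{-1}SD_s^{-1}.$$

Then $X'\in\mathscr E$ has rank $r+1$, and $S'X'=0$. By (3), it is optimal for the matrix $\operatorname{off}(S'-\alpha X')$, which tends to $Q$ as $s\downarrow0$.

So $(Q,\alpha)$ lies on a graph rather than in a band. This graph and its two adjacent bands form a neighborhood of the point. Both families above have a different inertia from the graph. One adjacent band must therefore have rank $r$, and the other rank $r+1$. □

### 4.3 The expected number of breakpoints

**Theorem 3 (Smoothed bound)** *Consider the unconstrained problem with $Q=\bar Q+\sigma G$. Almost surely, its breakpoints are exactly the values $\alpha>0$ for which $\Theta(\cdot,\alpha)$ is not twice differentiable at its maximizer. Their expected number is at most*

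$$18N^3\Big(\frac{\|\bar Q\|}\sigma+2N\Big)+C.$$

*Proof* The first assertion follows from Proposition 1(i) and Lemma 5. By Theorem 1 and (11), the complement of $\mathscr G$ contributes at most $(CN)^{3N}\exp(-N^2/4)$ to the expectation. This is bounded by an absolute constant.

On $\mathscr G$ we have $\|Q\|\le R:=\|\bar Q\|+2N\sigma$, so all breakpoints lie in $(0,R)$. For a positive integer $q$, put

$$\alpha_j=R(j/q)^2,\qquad \varepsilon_q=6N^{3/2}R/q.$$

If $1\le j\le q$ and $\alpha>0$ lies in $[\alpha_{j-1},\alpha_{j+1}]$, then $|\alpha-\alpha_j|\le3Rj/q^2$. Lemma 3 gives $\|M_\alpha-M_{\alpha_j}\|\le\varepsilon_q$.

Fix $Q$ in $\mathscr G$ satisfying Lemma 5. To each breakpoint $\alpha$, of rank $r$, assign the nearest grid point strictly on the side where the rank stays $r$. There are finitely many breakpoints. For large $q$, the assigned grid points are therefore distinct, and each has the same rank as its breakpoint.

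At an assigned point, $\gamma(Q,\alpha_j)$ is the $(r+1)$st smallest eigenvalue of $M_{\alpha_j}$. The same eigenvalue of $M_\alpha$ is zero, so $\gamma(Q,\alpha_j)\le\varepsilon_q$ by Weyl's inequality. The number of breakpoints is thus at most

$$\liminf_{q\to\infty}\ \#\{1\le j\le q:\gamma(Q,\alpha_j)\le\varepsilon_q\}.$$

By Fatou's lemma and Lemma 4, the contribution of $\mathscr G$ to the expectation is at most

$$\liminf_{q\to\infty}\ q\cdot\frac{3N^{3/2}\varepsilon_q}\sigma=\frac{18N^3R}\sigma.\qquad\square$$

### 4.4 Conclusions, perspectives

The rank along the path of bounds can be far from monotone. In the worst case it changes $N^{\Theta(N)}$ times, although the only constraints are a unit diagonal and positive semidefiniteness. Any procedure that visits every breakpoint can therefore take more steps than enumeration of all binary solutions.

This does not make a single bound hard to compute, nor the path hard to approximate. The instances (9) rely on weights of very different magnitudes. For perturbed unconstrained problems, Theorem 3 leaves only polynomially many exceptional values of $\alpha$ in expectation. At all other values, $\Theta(\cdot,\alpha)$ is analytic near its maximizer, and its Hessian there is negative definite by [QS06]. This is the setting of the classical local theory of quasi-Newton methods.

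Several questions remain open. For unconstrained problems, the worst case lies between $N^{(1/2-o(1))N}$ and $N^{(3+o(1))N}$, and we have not determined the constant in the exponent. We do not expect the powers of $N$ in Theorem 3 to be sharp. Its proof also uses the explicit multipliers (4), so cardinality constraints and cutting planes would require an additional argument.
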